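# Limits of Clock Estimation for Externally Driven Cascades: Optimal Rates and a Balance Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Magner, Kaminski and Bogdanov showed that the timesteps, or *clock*, of an oversampled independent cascade on an Erdős–Rényi graph can be recovered if the network causes almost all infections and every observation holds a constant fraction of its timestep. We ask what remains possible when both hypotheses are dropped.

We consider cascades with known parameters and reproduction number $R\le 1/2$, sustained for $T$ timesteps by about $m\ge\log^3 n$ external infections per timestep. An edge is at least as infectious as the external source, and only a small fraction of the $n$ vertices is infected. Suppose that each timestep is randomly ordered and that each infection inside it triggers an extra observation with probability $\lambda\ge 1/m$. We prove that the optimal normalized distortion is, up to absolute constants,
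$$\min\Big\{\sqrt{T/m},\ \lambda,\ (Rm^2)^{-1/3},\ (Rm)^{-1},\ \lambda/(R^2m)\Big\}.$$
In particular, the network can reveal the clock even when almost no timestep contains a network transmission.

For observations chosen by an adversary who sees the graph, with $m\ll T\ll n/m$ and $R\to0$, we find a sharp threshold at $\sqrt{8\log T/m}$ for the fraction of a timestep that each observation must hold. Above it, the clock can be recovered exactly. Below it, every estimator suffers constant distortion.

## 1. Introduction

A discrete-time spreading process is often recorded more frequently than it advances. The record then shows the order of the infections, but not where one timestep ends and the next begins. Magner, Kaminski and Bogdanov (2021), henceforth MKB, formulated the recovery of these boundaries as *clock estimation*. For the independent cascade on $G(n,p)$, their linear-time algorithm FastClock has distortion $O((np)^{-1/3})$.

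Their theorem rests on two hypotheses:

- **The network is strong.** The transmission probability $p_n$ is constant, the mean degree is at least logarithmic, and the external infection probability satisfies $p_e=o(p)$.
- **The observations are balanced.** Each contains at least a constant fraction $\epsilon$ of its timestep.

**The need to account for drift.** When external infections sustain a cascade, it can run for polynomially many timesteps of similar size. Each size is well concentrated, but the fluctuations accumulate, and eventually the number of infections so far no longer locates a boundary. An estimator must gather fresh evidence as quickly as the boundaries drift.

**Example 1 (Very few transmissions suffice).** Let $p_e=p_n=n^{-2/3}$, so that an active neighbor only doubles a vertex's risk. Run the cascade for $\lfloor n^{2/3}/100\rfloor$ timesteps. Observe the infections one at a time, in random order within each timestep.

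By Theorem 1, the optimal normalized distortion is $\Theta((np)^{-1/3})$ for $1\le np\le\sqrt n$. Thus no estimator is consistent at bounded mean degree. At mean degree $\log n$ a consistent estimator exists, although only an $O(n^{-1/3}\log n)$ fraction of timesteps contain any network transmission. The exponent coincides with that of MKB, but it arises for a different reason and cannot be improved.

**Prior work.** The independent cascade model was popularized by Kempe, Kleinberg and Tardos (2003). DiTursi, Katsios and Bogdanov (2017) introduced network clocks as an optimization problem. MKB gave the statistical formulation used here, and their journal paper (2022) develops it for processes with several time scales. We know of no earlier information-theoretic lower bound for clock estimation.

The closest work elsewhere concerns random paths hidden in noise. Arias-Castro, Candès, Helgason and Zeitouni (2008) detect such paths by summing over strips, and prove impossibility through the intersections of two independent paths. We use both ideas.

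Kim and Lamacraft (2024) study the *planted directed polymer*. From simulations and a scaling argument, they predict that the tracking error in one dimension scales as the inverse square of the signal strength. See also Gerbino, Giachetti, Le Doussal and De Luca (2026). Our term $\lambda$ is the counterpart of that prediction in the present model.

Balancing drift against information is familiar in phase tracking. For example, the bounds of Berry, Tsang, Hall and Wiseman (2015) give an exponent $1/3$ for a diffusing optical phase. Our construction of an estimator from tests at many scales follows Le Cam (1973) and Birgé (1983).

**Our contributions.** We work in the subcritical, externally driven regime of Assumption 1 below, which is disjoint from the regime of MKB.

- For random oversampling, we prove matching lower and upper bounds on the optimal distortion, with no logarithmic gap (Theorem 1). They give a necessary and sufficient condition for consistency.
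- For adversarial oversampling of long cascades, we determine how far the balance hypothesis can be relaxed (Theorem 2). The threshold is found up to a constant factor throughout the regime, and with its sharp constant when $R\to0$.

The lower bounds apply to all estimators, even with the graph and all parameters known.

**Organization of the paper.** Section 2 defines the problem, Section 3 states the results, Section 4 sketches the proofs, and Section 5 concludes. The appendix contains a glossary and full proofs.

## 2. Problem formulation and notation

### 2.1 Cascades, clocks and distortion

The *independent cascade* on a graph $G$ with $n$ vertices produces disjoint sets $S_0,S_1,\dots,S_T$. In timestep $t+1$, each vertex of $S_t$ infects each uninfected neighbor with probability $q=p_n$, and an external source infects each uninfected vertex with probability $p_e$. All attempts are independent. The newly infected vertices form $S_{t+1}$.

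We take $S_0=\emptyset$ and write $s_t=|S_t|$ and $b_t=s_0+\dots+s_t$. The numbers $b_t$ are the *boundaries*.

An *oversampling model* splits each $S_t$ into an ordered list of pieces. The observed sequence $\hat S$ concatenates these lists, with empty sets discarded. The partial sums of the observed sizes, including $0$, are the *cuts*. They form a set $K$ that contains every boundary.

A *clock* is a subset of $K$ containing $0$ and $b_T$. It groups the infected vertices into consecutive blocks. The true clock is $C=\{b_0,\dots,b_T\}$. An estimator sees $G$, $\hat S$ and the model parameters, and returns a clock $\hat C$.

**Definition 1 (Normalized distortion).** Let $D(C,\hat C)$ be the number of vertex pairs that share a block in exactly one of the two clocks. With $m=np_e$, put
$$\bar d(C,\hat C)=\frac{D(C,\hat C)}{Tm^2}.$$

The distortion of MKB is $d_{\hat S}=D/\binom n2$, so our bounds convert to theirs by a deterministic factor. We divide by $Tm^2$ because this is the order of the number of pairs that share a timestep. The trivial estimator $\hat C=K$ then has expected distortion $O(1)$. We call an estimator *consistent* if $\mathbb E\,\bar d\to0$.

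### 2.2 Two kinds of oversampling

**Definition 2 (Random oversampling at rate $\lambda$).** Each $S_t$ is listed in uniformly random order. A piece ends after its last vertex, and after each other vertex independently with probability $\lambda$.

**Definition 3 (Balanced oversampling).** A model is *$\epsilon$-balanced* if every piece of $S_t$ has at least $\epsilon s_t$ vertices. The splitting may otherwise depend arbitrarily on $G$ and on the whole cascade.

Logarithms are natural and $n$ is sufficiently large. The letter $c$ denotes positive absolute constants, which may change between appearances. The symbols $O,\Omega,\Theta$ hide absolute constants.

## 3. Main results: Optimal rates and the balance threshold

**Assumption 1 (Externally driven regime).** The graph is $G\sim G(n,p)$. With $m=np_e$ and $R=npq$,
$$m\ge\log^3 n,\qquad R\le\tfrac12,\qquad q\ge p_e,\qquad 100\le T\le\frac1{100\,p_e}.$$

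All probabilities include the randomness of $G$. When $R=0$, we read $1/R$ as $\infty$.

### 3.1 The optimal rate under random oversampling

**Theorem 1 (Optimal distortion).** Under Assumption 1 and random oversampling at rate $\lambda\in[1/m,1]$,
$$\inf_{\hat C}\ \mathbb E\,\bar d(C,\hat C)=\Theta\!\left(\min\left\{\sqrt{\frac Tm},\ \lambda,\ \frac1{(Rm^2)^{1/3}},\ \frac1{Rm},\ \frac{\lambda}{R^2m}\right\}\right).$$
Algorithm 1 below attains this rate in polynomial time. In particular, a consistent estimator exists if and only if
$$\min\{T/m,\ \lambda,\ 1/(Rm^2)\}\to0 .$$

Each term corresponds to a way of locating a boundary.

| Term | Evidence used |
|---|---|
| $\sqrt{T/m}$ | Extrapolation from time $0$ |
| $\lambda$ | The fact that every boundary is a cut |
| $(Rm^2)^{-1/3}$ | Edges, pooled over about $(R^2m)^{-1/3}$ timesteps |
| $(Rm)^{-1}$ | Edges across a single boundary |
| $\lambda/(R^2m)$ | Those edges, followed by rounding to a cut |

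### 3.2 The estimator

Define
$$\pi(s)=1-(1-p_e)(1-pq)^s,\qquad f(x,s)=(n-x)\pi(s).$$
The *nominal cascade* starts from $\bar s_0=\bar b_0=0$ and follows $\bar s_{t+1}=f(\bar b_t,\bar s_t)$ and $\bar b_{t+1}=\bar b_t+\bar s_{t+1}$. After time $T$, we continue it with $\bar s_t=\bar s_T$. The *phase* of a position $x\ge0$ is $\varphi(x)$, where $\varphi$ is the piecewise linear interpolation of $\varphi(\bar b_t)=t$.

Put
$$w=\min\big\{\sqrt{mT},\ \max(\sqrt m,\lambda m),\ (m/R)^{1/3},\ 1/R\big\},\qquad \Delta=w\min(1,\lambda w).\tag{1}$$
There are three cases.

- If $R\ge m^{-1/2}$, then $w=1/R$ and $\Delta=\min(1/R,\lambda/R^2)$.
- If $R<m^{-1/2}$ and $\lambda\le m^{-1/2}$, then $w=\sqrt m$ and $\Delta=\lambda m$.
- Otherwise, $\Delta=w=\min\{\sqrt{mT},\lambda m,(m/R)^{1/3}\}$.

In each case, $\Delta/m$ is the minimum in Theorem 1. The last two terms of that minimum matter only in the first case, where $Rm^2\to\infty$. This explains the consistency criterion. Note also that $2\le w\le m$ and $\Delta\ge w^2/m$.

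**Algorithm 1.** If $w>m/200$, return $K$. Otherwise:

1. Choose $\delta_0\in[2w/m,4w/m)$ so that $0.01/\delta_0$ is a power of two. The *scales* are $\delta_0,2\delta_0,4\delta_0,\dots,0.01$.
2. For each multiple $\theta$ of $\delta_0$ in $[0,\varphi(b_T)]$ and each scale $\delta$, test whether $\theta$ is within about $\delta$ of the phase of a boundary. The tests are given in Lemma 5.
3. Let the *score* of $\theta$ be the largest scale at which it is rejected, or $0$ if there is none. A cut $x$ receives the score of $\theta(x)=\delta_0\lfloor\varphi(x)/\delta_0\rfloor$.
4. Start from $\hat C=\{0,b_T\}$ and process the cuts by increasing score, breaking ties by position. Add a cut if its phase differs by more than $3/4$ from that of every point already in $\hat C$.

### 3.3 The limit of the balance hypothesis

**Theorem 2 (Balance threshold).** Suppose that Assumption 1 holds, that $T/m\to\infty$, and that $Tp_e\to0$. Fix $\gamma>0$ and let
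$$\epsilon^*=\sqrt{\frac{8\log T}{m}}.$$

(a) If $\epsilon\ge e^{2R+\gamma}\epsilon^*$, then one estimator returns $C$ exactly, with probability $1-o(1)$, under every $\epsilon$-balanced model. It uses only the parameters and the observed sizes.

(b) If $\epsilon\le e^{-4R-\gamma}\epsilon^*$, then there is an $\epsilon$-balanced model under which every estimator has $\bar d(C,\hat C)\ge c$ with probability at least $1/2-o(1)$. The model makes at most two observations per timestep, and $c>0$ is an absolute constant.

When $R\to0$, the transition from exact recovery to constant distortion therefore occurs at $\epsilon=(1+o(1))\epsilon^*$.

For comparison, FastClock allows a timestep to exceed its expected size $\mu$ by $\mu^{2/3}$, which here is a fraction of order $m^{-1/3}$. Theorem 2 shows that the right exponent is $1/2$, and that the logarithmic factor is necessary.

## 4. Proof sketches

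### 4.1 Sketch of proof of Theorem 1

Over $L$ timesteps the boundaries drift by about $\sqrt{mL}$ positions. To locate a boundary within $w$ positions, we may therefore pool about $L=\max(1,w^2/m)$ timesteps.

An error of $w$ positions misplaces about $RwL$ transmissions in such a window. Requiring this number to be at least one gives $w=(m/R)^{1/3}$ or $w=1/R$.

A tube of width $w$ around the boundaries contains $L$ true cuts and about $\lambda wL$ others. For $w\ge\sqrt m$, the true cuts stand out once $L\gtrsim\lambda w$, that is, once $w\gtrsim\lambda m$. Using longer windows against more distant competitors avoids a logarithmic loss.

For the lower bound, we reveal all boundaries outside one window. With constant probability, the vertices whose timestep is in doubt have no informative edges, and the graph can be discarded. Inside a long window, the boundaries are close in law to a multinomial bridge. A second-moment calculation shows that the cuts cannot locate its midpoint.

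### 4.2 Sketch of proof of Theorem 2

Take $R\to0$ for simplicity. The largest of the $T$ one-step fluctuations is about $\sqrt{2m\log T}$. If cuts are more than twice this far apart, rounding each prediction to the nearest cut never fails.

Below this spacing, two typical cascades can separate in a single timestep, one through an upward fluctuation and the other through a downward one. They then drift a constant fraction of a timestep apart and eventually rejoin. The adversary shows their common refinement.

## 5. Conclusions and future work

For externally driven cascades satisfying Assumption 1, we have determined the optimal distortion under random oversampling, and how much balance is needed against an adversary over long horizons.

Our results do not cover $R>1/2$, edges weaker than the external source, or unknown parameters. The sharp constant in Theorem 2 is open when $R$ is bounded away from zero. It is also open whether an adversary who cannot see the graph is equally powerful.

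## References

- E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.
- A. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.
- D. Berry, M. Tsang, M. Hall and H. Wiseman. Quantum Bell–Ziv–Zakai bounds and Heisenberg limits for waveform estimation. *Phys. Rev. X*, 2015.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- D. DiTursi, G. Katsios and P. Bogdanov. Network clocks: Detecting the temporal scale of information diffusion. arXiv:1709.04015, 2017.
- F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca. Bayesian monitoring of a diffusive particle in one dimension. arXiv:2609.28655, 2026.
- D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
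- S. W. P. Kim and A. Lamacraft. The planted directed polymer: Inferring a random walk from noisy images. arXiv:2404.07263, 2024.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- A. Magner, C. Kaminski and P. Bogdanov. Temporal scale estimation for oversampled network cascades: Theory, algorithms, and experiments. arXiv:2109.10937, 2021.
- A. Magner, C. Kaminski and P. Bogdanov. Fast and accurate spreading process temporal scale estimation. *TMLR*, 2022.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

## Appendix A. Glossary of notation

1. $q=p_n$, $m=np_e$, $R=npq$: the transmission probability, external rate and reproduction number.
2. $s_t$, $b_t$: the size and right boundary of timestep $t$. We write $b=(b_0,\dots,b_T)$.
3. $\bar s_t$, $\bar b_t$, $\varphi$: the nominal cascade and the phase function.
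4. $\theta_t=\varphi(b_t)$: the phase of the $t$-th boundary.
5. $\xi_{t+1}=s_{t+1}-f(b_t,s_t)$: the one-step prediction error.
6. $K$, $A$: the set of cuts, and the graph relabeled by order of infection.
7. $w$, $\Delta$: the quantities in (1).

## Appendix B. Proofs

### B.1 The boundary chain

Expose each edge only when an infection is attempted across it. This gives the classical Reed–Frost description: conditionally on $S_0,\dots,S_t$,
$$s_{t+1}\sim\mathrm{Binomial}(n-b_t,\pi(s_t)).\tag{2}$$
We have $m(1-x/n)\le f(x,s)\le m+Rs$, and $\pi(s)\le3p_e$ for $s\le4m$. In particular, $0.98m\le\bar s_t\le2m$ for $t\ge1$.

Let $\mathcal E_0$ be the event that $0.9m\le s_t\le3m$ for all $1\le t\le T$. While these bounds hold, the mean in (2) lies in $[0.97m,2.5m]$. Chernoff's bound gives $\Pr[\mathcal E_0^c]\le2Te^{-cm}$.

**Lemma 3 (Drift).** For $0\le t\le T$, $L\ge1$ and $z>0$,
$$\Pr\Big[\mathcal E_0,\ \max_{|j|\le L,\ 0\le t+j\le T}|\theta_{t+j}-\theta_t-j|\ge z\sqrt{L/m}\Big]\le2e^{-cz}.$$

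*Proof.* Write $\|X\|=\inf\{a>0:\mathbb E\exp(|X|\mathbf 1_{\mathcal E_0}/a)\le2\}$ for the subexponential norm of $X\mathbf 1_{\mathcal E_0}$.

**Positions.** Put $e_t=b_t-\bar b_t$ and $d_t=s_t-\bar s_t$, with $e_{-1}=0$. Let $\beta=-\log(1-pq)$ and $a_t=(n-\bar b_t)\beta\in[0,0.51]$. Since $\pi'=\beta(1-\pi)$, on $\mathcal E_0$ we have
$$d_{t+1}=a_td_t+\xi_{t+1}+r_{t+1},\qquad |r_{t+1}|\le3p_e(|d_t|+|e_t|)\le6p_e(|e_t|+|e_{t-1}|).$$
Solving this recursion gives, for $u<t$,
$$e_t-e_u=\sum_{i\le t}\gamma_i(\xi_i+r_i),\tag{3}$$
with deterministic weights satisfying $0\le\gamma_i\le3$ and $\sum_i\gamma_i\le3(t-u)$.

The variables $\xi_i'=\xi_i\mathbf 1[s_{i-1}\le3m]$ equal $\xi_i$ on $\mathcal E_0$. By (2), they satisfy $\mathbb E[e^{y\xi_i'}\mid\text{past}]\le e^{3my^2}$ for $|y|\le1$. Multiplying these bounds yields $\|\sum_i\gamma_i\xi_i\|=O(\sqrt{m(t-u)})$.

Taking $u=0$ in (3), we get
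$$\|e_t\|\le O(\sqrt{mt})+36p_e\sum_{i<t}\|e_i\|.$$
Since $36p_eT<1/2$, induction gives $\|e_t\|=O(\sqrt{mt})$. Substituting this back into (3) gives
$$\|e_t-e_u\|=O\big(\sqrt{m(t-u)}+p_e(t-u)\sqrt{mT}\big)=O\big(\sqrt{m(t-u)}\big).$$

**Phases.** We have
$$\theta_t-\theta_u-(t-u)=\int_{e_u}^{e_t}\varphi'(\bar b_t+y)\,dy+\int_0^{e_u}\big[\varphi'(\bar b_t+y)-\varphi'(\bar b_u+y)\big]\,dy.$$
Since $\varphi'=O(1/m)$, the first integral has norm $O(\sqrt{(t-u)/m})$.

For the second, the nominal recursion gives
$$|\bar s_{i+1}-\bar s_i|\le0.51|\bar s_i-\bar s_{i-1}|+6mp_e,$$
and hence $|\bar s_{i+1}-\bar s_i|\le m(0.51^i+13p_e)$. On $\mathcal E_0$, the point $\bar b_u+y$ has phase at least $0.45u$, and the phase of $\bar b_t+y$ exceeds it by $O(t-u)$. The integrand is therefore $O\big((0.51^{0.45u}+(t-u)p_e)/m\big)$. Multiplying by $\|e_u\|=O(\sqrt{mu})$ and using $p_eT\le1$, we conclude that
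$$\|\theta_t-\theta_u-(t-u)\|=O\big(\sqrt{(t-u)/m}\big).$$

**Maxima.** The norm of a maximum of $k$ variables is at most $O(\log(k+1))$ times the largest of their norms. Decomposing $j$ dyadically bounds the norm of the maximum in the lemma by
$$\sum_{2^i\le L}O\big(\log(2+L/2^i)\sqrt{2^i/m}\big)=O\big(\sqrt{L/m}\big).$$
Markov's inequality completes the proof. ∎

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and $|\theta_{t+1}-\theta_t-1|\le0.01$ for all $t<T$. Since $m\ge\log^3n$, Lemma 3 gives $\Pr[\mathcal E^c]=n^{-\omega(1)}$.

### B.2 The graph given the boundaries

Sections B.2–B.4 concern random oversampling. Relabel the vertices by their *rank* in the listing of Definition 2, with uninfected vertices last in random order. Then $S_t=(b_{t-1},b_t]$. Let $A$ be the relabeled graph.

By symmetry, the relabeling is uniform and independent of $(b,K,A)$. Every estimator is therefore a randomized function of $(K,A)$. Conversely, an estimator can order each observed set, and the uninfected vertices, at random. This produces a pair with the same joint law with $b$ as $(K,A)$. We may thus treat $(K,A)$ as the data.

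Given $b$, each non-boundary rank below $b_T$ is a cut with probability $\lambda$, independently of the other ranks and of $A$.

By Bayes' rule, the law of $A$ given $b$ is $G(n,p)$ reweighted by $\prod_v g_v$, where
$$g_v=(1-q)^{k'(v)}\big[1-(1-p_e)(1-q)^{k(v)}\big]\qquad(v\in S_t).\tag{4}$$
Here $k(v)$ counts the neighbors of $v$ in $S_{t-1}$, and $k'(v)$ counts those in earlier timesteps. For uninfected $v$, the weight is $1-q$ raised to its number of neighbors in $[1,b_{T-1}]$.

Each $g_v$ depends only on the edges from $v$ to lower ranks. These edge sets are therefore independent over $v$, given $b$.

**Lemma 4 (What the edges reveal).** For $1\le k\le m/10$, let
$$y(k)=\big(1-(1-p)^k\big)\big(1+0.3\,q/p_e\big).$$

(i) We have $y(k)\ge0.15\,kR/m$. Given $b$ with $s_t\le3m$, let $U\subseteq S_t$ have size $k$. A vertex of $S_{t+1}$ has a neighbor in $U$ with probability at least $y(k)$. For a vertex of $S_t\setminus U$, this probability is at most $y(k)/1.3$.

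(ii) Let $\mathcal B$ be a set of boundary vectors with all sizes at most $4m$ and with common values of $b_{T-1}$ and $b_T$. Suppose that every infected rank outside a set $U$ has the same timestep under all $b\in\mathcal B$. Then there is a probability law $Q$ such that
$$\Pr[A\in\cdot\mid b]\ge e^{-64R|U|}\,Q(\cdot)\qquad\text{for all }b\in\mathcal B.$$

*Proof.* (i) Since $q\ge p_e$, we have $kp\le mp\le R\le1/2$. Thus $1-(1-p)^k\ge kp/2$. Together with $pq/p_e=R/m$, this proves the first claim.

Edges within $S_t$ do not enter (4). They are independent with probability $p$, which proves the last claim.

For $v\in S_{t+1}$, the bracket in (4) has mean $\pi(s_t)\le3p_e$ under $G(n,p)$. Given that $v$ has a neighbor in $U$, its mean is at least
$$1-(1-q)\big(1-\pi(s_t-k)\big)\ge\pi(s_t)-kpq+q(1-3p_e)\ge\pi(s_t)+0.9q.$$
Reweighting therefore multiplies the probability of having such a neighbor by at least $1+0.3q/p_e$.

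(ii) Let $Z$ be the event that no edge joins a rank in $U$ to a rank within distance $8m$ of it. Two infected ranks more than $8m$ apart are at least two timesteps apart under every $b\in\mathcal B$. Hence, on $Z$, every edge enters the weights in the same way for all $b\in\mathcal B$. The law $Q=\Pr[\,\cdot\mid b,Z]$ thus does not depend on $b$.

Adding one edge multiplies the weight by at most $1+q/p_e\le2q/p_e$. Given all other pairs, a pair is therefore an edge with probability at most $2pq/p_e=2R/m$. It follows that
$$\Pr[Z\mid b]\ge(1-2R/m)^{16m|U|}\ge e^{-64R|U|}.\qquad\blacksquare$$

### B.3 Proof of the lower bound in Theorem 1

Let $D_t(b,\hat C)$ count the disagreeing pairs that lie inside $S_t\cup S_{t+1}$. Since $\sum_tD_t\le2D$, it suffices to prove that
$$\mathbb E D_t\ge c\,m\Delta\qquad\text{for }T/3\le t\le2T/3.\tag{5}$$

We first record a separation bound. Suppose that $b$ and $b'$ have all sizes $s_1,\dots,s_T$ at least $m/2$, and that $|b_t-b_t'|\le m/4$. Then every $\hat C$ satisfies
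$$D_t(b,\hat C)+D_t(b',\hat C)\ge|b_t-b'_t|\,m/5.\tag{6}$$
Indeed, say $b_t<b_t'$. Each pair in $(b_t,b_t']\times(b_t',b_t'+m/4]$ lies inside $S_{t+1}$ under $b$ and straddles the $t$-th boundary under $b'$. It therefore contributes to one of the two terms.

Let $\Gamma$ be a large absolute constant, chosen in Case 2.

#### Case 1: $w\le\Gamma\sqrt m$

Let $h=\lfloor\min(w,\sqrt m)\rfloor$. Then $h\ge2$, $h=\Theta(w)$ and $Rh\le1$. Group the vectors $b$ into classes by fixing $\lfloor b_t/h\rfloor$ and all $b_j$ with $j\ne t$.

Call a class *good* if some member satisfies $\mathcal E_0$ and $|\xi_t|,|\xi_{t+1}|,|\xi_{t+2}|\le5\sqrt m$. By Chebyshev's inequality, good classes have total probability at least $1/2$.

Within a good class, only three binomial factors from (2) vary. Each of these binomials has mean $\Theta(m)$ and success probability at most $3p_e$, and is evaluated within $7\sqrt m$ of its mean. By Stirling's formula, each factor is $\Theta(m^{-1/2})$. Every member of the class thus has conditional probability $\Omega(1/h)$.

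Apply Lemma 4(ii) with $|U|\le h$. At the cost of a constant factor in the risk, we may assume that $b_t$ is uniform on its $h$ possible values and that $A$ is independent of $(b,K)$. The posterior of $b_t$ is then uniform on the cuts among those values.

Let $b_t'$ be an independent draw from this posterior. It differs from $b_t$ with probability at least
$$\tfrac12\big(1-(1-\lambda)^{h-1}\big)=\Omega(\min(1,\lambda h)).$$
Given $b_t$ and this event, symmetry makes $b_t'$ uniform on the other $h-1$ values, so its mean distance from $b_t$ is at least $h/4$. Since $b$ and $b'$ have the same law given the data, (6) yields
$$2\,\mathbb ED_t\ge\frac m5\,\mathbb E|b_t-b_t'|=\Omega\big(mh\min(1,\lambda h)\big).$$
This proves (5).

#### Case 2: $w>\Gamma\sqrt m$

Now (1) gives $w\le\lambda m$, $w^2\le mT$ and $Rw^3\le m$. We choose a small absolute constant $\eta$, and then choose $\Gamma\ge1/\eta$ sufficiently large. Set
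$$L=2\lfloor\eta^2w^2/m\rfloor,\qquad a=t-L/2.$$
Then $\eta^2w^2/m\le L\le2\eta^2w^2/m$, and $[a,a+L+1]\subseteq[1,T-1]$.

**Step 1: Simplifying the prior.** Replace $\pi(\cdot)$ by $p_e$ in timesteps $a+1,\dots,a+L+1$ of (2). Keep the conditional law of $(K,A)$ given $b$ unchanged.

The relative entropy of $\mathrm{Bernoulli}(x)$ with respect to $\mathrm{Bernoulli}(p_e)$ is at most $(x-p_e)^2/(p_e(1-p_e))$. Also, $0\le\pi(s)-p_e\le pqs$ and $\mathbb Es_j^2=O(m^2)$. By the chain rule, the relative entropy of the original law with respect to the new one is
$$O(LR^2m)=O(m^2/w^4)=O(\Gamma^{-4}).$$
By Pinsker's inequality, the two laws are within total variation $0.01$ when $\Gamma$ is large. We work under the new law until the end of the case.

Condition on all $b_j$ with $j\le a$ or $j\ge a+L$. With probability at least $0.98$, the sizes outside the window lie in $[0.9m,3m]$ and $N=b_{a+L}-b_a$ lies in $[0.9mL,3mL]$. Fix such a conditioning, and let $\nu$ be the conditional law of $b$.

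The modified transition into timestep $a+L+1$ does not depend on $s_{a+L}$. Under $\nu$, the vector $(s_{a+1},\dots,s_{a+L})$ is therefore multinomial with $N$ trials. Its cell probabilities are proportional to $(1-p_e)^j$, so they lie in $[0.98/L,1.02/L]$.

**Step 2: Discarding the graph.** Let $\mathcal B$ consist of the vectors with $|b_j-\mathbb E_\nu b_j|\le2\sqrt N$ for all $j$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function of $N$ independent samples deviates uniformly by more than $z/\sqrt N$ with probability at most $2e^{-2z^2}$. Hence $\nu(\mathcal B)\ge0.99$. Write $\nu'=\nu(\cdot\mid\mathcal B)$, so that $\nu'\le2\nu$.

We have $2\sqrt N\le5\eta m$. For small $\eta$, vectors in $\mathcal B$ have all sizes in $[m/2,4m]$, and the ranges of distinct boundaries are disjoint. Moreover, (6) applies to any two of these vectors.

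The set $U$ of ranks whose timestep varies over $\mathcal B$ satisfies
$$R|U|=O\big(RL\sqrt{mL}\big)=O(\eta^3).$$
By Lemma 4(ii), after changing probabilities by $O(\eta^3)$, we may take $A$ independent of $(b,K)$. Fixing $A$ and the estimator's randomness leaves a deterministic function of $K$.

**Step 3: Counting intersections.** Let $J$ be a set of $k\ge1$ indices in $(a,a+L)$, dividing the window into gaps $\ell_0,\dots,\ell_k$.

Represent the multinomial law by independent Poisson variables of total mean $N$, conditioned to sum to $N$. The conditioning event has probability $\Omega(N^{-1/2})$, and every atom of $\mathrm{Poisson}(\mu)$ is at most $\mu^{-1/2}$. Therefore
$$\mu_J:=\max_x\nu'(b_J=x)=O\Big(\sqrt{mL}\,\prod_{i=0}^k\frac2{\sqrt{m\ell_i}}\Big).$$
In particular, $\mu_{\{t\}}=O(1/\sqrt{mL})$.

Some gap is at least $L/(k+1)$. Choosing that gap and summing freely over the others gives
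$$\sum_{|J|=k}\mu_J=O\Big((k+1)^{3/2}\big(4\sqrt{L/m}\big)^k\Big).$$

Let $b,b'$ be independent with law $\nu'$, and let $V$ count the indices $j\in(a,a+L)$ with $b_j=b_j'$. Expand $\lambda^{-V}\le(1+1/\lambda)^V$ over subsets of these indices. Since $\sqrt{L/m}\le2\eta\lambda$, we obtain
$$\mathbb E\lambda^{-V}-1\le\sum_{J\ne\emptyset}\lambda^{-|J|}\mu_J=O(\eta).\tag{7}$$

**Step 4: The cuts do not locate the midpoint.** Let $P_0$ be the law of $K$ under which every rank in $(b_a,b_{a+L})$ is a cut independently with probability $\lambda$, with the law outside the window unchanged. The law of $K$ given $b$ has density
$$\Lambda_b=\lambda^{-(L-1)}\mathbf 1[b_{a+1},\dots,b_{a+L-1}\in K]$$
with respect to $P_0$. Because the ranges of distinct boundaries are disjoint, $\mathbb E_0\Lambda_b\Lambda_{b'}=\lambda^{-V}$.

Partition the integers into blocks $I$ of length $r=\lceil\eta^2w\rceil$, and put
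$$Z_I=\sum_{b:\,b_t\in I}\nu'(b)\Lambda_b.$$
For fixed $K$, (6) shows that the vectors with $D_t<rm/10$ have their $t$-th boundary in at most two blocks. Using (7),
$$\Pr[D_t<rm/10]\le2\,\mathbb E_0\max_IZ_I\le2\Big(\sum_I\mathbb E_0Z_I^2\Big)^{1/2}\le2\big(r\mu_{\{t\}}+\mathbb E\lambda^{-V}-1\big)^{1/2}=O(\sqrt\eta).$$

Adding the losses from Steps 1 and 2, the probability of $D_t<rm/10$ under the original law is at most $0.04+O(\sqrt\eta)$. This is at most $1/2$ for small $\eta$. Hence $\mathbb ED_t=\Omega(mw)$, which proves (5). ∎

### B.4 Proof of the upper bound in Theorem 1

We must show that $\mathbb ED=O(Tm\Delta)$. Since $D\le n^2$ and $\Delta\ge1/n$, the event $\mathcal E^c$ is negligible.

If $w>m/200$, then $\Delta=\Omega(m)$. The output $K$ has $D\le\sum_ts_t^2=O(Tm^2)$ on $\mathcal E$, as required. Assume from now on that $w\le m/200$.

For $1\le t<T$ and a scale $\delta$, call $\theta$ *close* if $|\theta-\theta_t|\le\delta$, and *far* if $4\delta\le|\theta-\theta_t|\le0.52$. A test *errs* if it rejects a close phase or accepts a far one.

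**Lemma 5 (Tests).** Let $\psi(\sigma)=c^{-1}\exp(-c\sigma^{1/4})$, for a sufficiently small absolute constant $c$. For each scale $\delta=\sigma\delta_0$, there are tests indexed by $\theta\ge0$ with the following property. For each $1\le t<T$, there is an event $\mathcal F_{t,\delta}$, determined by $b$, such that:

- $\Pr[\mathcal E\setminus\mathcal F_{t,\delta}]\le\psi(\sigma)$;
- given any $b\in\mathcal E\cap\mathcal F_{t,\delta}$, each test errs with probability at most $\psi(\sigma)$.

The second bound remains true if we also condition on one specified non-boundary rank being a cut.

*Proof.* By the choice of $c$, we may assume that $\sigma\ge4$. Put $\ell=\sigma^{3/2}w^2/m$, so that $\delta\sqrt{m/\ell}\ge2\sigma^{1/4}$.

**Extrapolation test.** If $\ell\ge T/5$, accept when $\theta$ is within $2\delta$ of an integer. This test never errs on $\mathcal F_{t,\delta}=\{|\theta_t-t|<\delta\}$. Lemma 3 with $L=T$ gives the required probability bound.

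Now suppose that $\ell<T/5$. Then $w<\sqrt{mT}$, so $w$ equals one of the other three terms in (1). Let $L=\lceil\ell\rceil\le T/4$ and
$$\mathcal F_{t,\delta}=\{|\theta_{t+j}-\theta_t-j|<\delta\text{ whenever }|j|<L\text{ and }0\le t+j\le T\}.$$
This event is certain if $L=1$. Otherwise Lemma 3 gives the required bound, because $L-1\le\ell$.

Let $j$ range over $0,\dots,L-1$ if $\theta\le T/2$, and over $0,\dots,-(L-1)$ otherwise. On $\mathcal E$, if $\theta$ is close or far, all indices $t+j$ lie in $[1,T-1]$. On $\mathcal E\cap\mathcal F_{t,\delta}$, the following hold for every such $j$.

- If $\theta$ is close, then $|\theta_{t+j}-(\theta+j)|<2\delta$.
- If $\theta$ is far and $\theta<\theta_t$, then no boundary has phase in $\theta+j+[-0.4,3\delta]$.
- If $\theta$ is far and $\theta>\theta_t$, then no boundary has phase in $\theta+j+[-3\delta,0.4]$.

**Cut test.** Suppose that $w=\max(\sqrt m,\lambda m)$. Then $\lambda\le w/m\le1/200$ and $L\ge\sigma^{3/2}\ge8$. Let $J$ be the set of ranks with phase in $\bigcup_j(\theta+j+[-2\delta,2\delta])$. Accept when
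$$|K\cap J|\ge\lambda|J|+L/2.$$

The count is $L+\mathrm{Binomial}(|J|-L,\lambda)$ in the close case and $\mathrm{Binomial}(|J|,\lambda)$ in the far case. Its variance is $O(\lambda\sigma wL)=O(L^2/\sqrt\sigma)$. Conditioning on one additional cut shifts its mean by at most $1\le L/8$. Bernstein's inequality bounds the error probability by $e^{-c\sqrt\sigma}$.

**Edge test.** Suppose that $w=(m/R)^{1/3}$ or $w=1/R$. In both cases $RwL\ge1$. Define two kinds of sets of ranks:

- $N_j^\pm$, with phases in $\theta+j\pm[2\delta,3\delta]$, of size $\Theta(\sigma w)$;
- $W_j^\pm$, with phases in $\theta+j\pm[0.1,0.11]$, of size $\Theta(m)$.

All these sets have size at most $m/10$.

Consider the two families $(U_j,V_j)=(W_j^-,N_j^+)$ and $(U_j,V_j)=(N_j^-,W_j^+)$. For each family, count over all $j$ the vertices of $V_j$ that have a neighbor in $U_j$. Put $Y=\sum_j|V_j|\,y(|U_j|)$. Accept when both counts reach their respective thresholds $0.9Y$.

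Given $b$, each count is a sum of independent indicators and is independent of $K$. By Lemma 4(i), $Y=\Omega(R\sigma wL)=\Omega(\sigma)$.

In the close case, $U_j\subseteq S_{t+j}$ and $V_j\subseteq S_{t+j+1}$ for both families, so each count has mean at least its $Y$. In the far case, one family has each $U_j\cup V_j$ inside a single timestep, so its count has mean at most $Y/1.3$. Chernoff's bound gives error probability at most $2e^{-c\sigma}$. ∎

**From tests to boundaries.** Work on $\mathcal E$. Let $K_t$ be the set of cuts with phase within $0.505$ of $\theta_t$. These sets cover $K$, and each contains at most two points of $\hat C$.

For $1\le t<T$, define
$$X_t=\max\{|x-b_t|:\ x\in K_t,\ \mathrm{score}(x)\le\mathrm{score}(b_t)\}.$$
Call $t$ *clean* if, at scale $0.01$:

- $\theta(b_t)$ is accepted, and
- $\theta(x)$ is rejected for every $x\in K_t$ with $|\varphi(x)-\theta_t|>0.05$.

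Declare $0$ and $T$ clean, with $X_0=X_T=0$.

We claim that if $t$ and its adjacent indices are clean, then $\hat C\cap K_t$ is a single point within $X_t$ of $b_t$. For $t\in\{0,T\}$ this follows from the initialization.

Otherwise, let $x$ be the first cut of $K_t$ to be processed. Its score is at most that of $b_t$, which is below $0.01$. Its phase is therefore within $0.05$ of $\theta_t$. An earlier point of $\hat C$ that blocked $x$ would lie in $K_{t\pm1}$, at phase distance at least $0.19$ from $\theta_{t\pm1}$, and would have score below $0.01$. Cleanliness excludes this, as does the initialization when $t\pm1\in\{0,T\}$. So $x$ is added, and it blocks the rest of $K_t$. This proves the claim.

Every true boundary is within phase $3/4$ of $\hat C$, so all blocks of $\hat C$ have at most $6m$ vertices. The same holds for $C$. A boundary $x$ of one clock that lies in a block $(x_0,x_1]$ of the other separates $(x-x_0)(x_1-x)$ pairs of that block. Consequently,
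$$D\le6m\Big(\sum_{x\in C}\mathrm{dist}(x,\hat C)+\sum_{x\in\hat C}\mathrm{dist}(x,C)\Big)=O\Big(m\sum_t\big(X_t+m\mathbf 1[t\text{ not clean}]\big)\Big).\tag{8}$$

**Completing the proof.** Fix $1\le t<T$. If $t$ is not clean, then one of $O(\sigma)$ tests errs at the largest scale, where $\sigma=0.01/\delta_0$. By Lemma 5,
$$m\Pr[\mathcal E,\ t\text{ not clean}]=O(m\sigma\psi(\sigma))=O(m/\sigma^2)=O(w^2/m)=O(\Delta).$$

To bound $X_t$, let *cell $i$* consist of the ranks $x$ with $\theta(x)=\theta(b_t)+i\delta_0$. It has $O(w)$ ranks, all within $O((1+|i|)w)$ of $b_t$. Let $H_i$ be the event that $\mathcal E$ holds, that this grid point is within $0.52$ of $\theta_t$, and that its score is at most that of $b_t$. We need only consider $|i|\delta_0\le0.53$.

For $|i|\ge5$, let $\delta=\sigma\delta_0$ be the largest scale with $4\sigma\le|i|-1$. Then $\sigma=\Omega(|i|)$. On $H_i$, the grid point is far at scale $\delta$, whereas $\theta(b_t)$ is close at every scale. So either the grid point is wrongly accepted at scale $\delta$, or $\theta(b_t)$ is wrongly rejected at some scale at least $\delta$. Lemma 5 gives
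$$\Pr[H_i]=O\Big(\sum_{k\ge0}\psi(2^k\sigma)\Big)=O\big((1+|i|)^{-3}\big).$$
The last bound is trivial for $|i|<5$.

A cell contributes to $X_t$ only if it contains a non-boundary cut. Given $b$, take a union bound over its ranks and use the last sentence of Lemma 5. The probability that $H_i$ holds and cell $i$ contains such a cut is $O(\lambda w(1+|i|)^{-3})$. Combining the two bounds,
$$\mathbb E[X_t\mathbf 1_{\mathcal E}]=O\Big(w\min(1,\lambda w)\sum_i(1+|i|)^{-2}\Big)=O(\Delta).$$

Substituting into (8) gives $\mathbb ED=O(Tm\Delta)$. The algorithm performs polynomially many tests, each of which counts cuts or neighbors, so it runs in polynomial time. ∎

### B.5 Proof of Theorem 2

Since $Tp_e\to0$, the mean in (2) lies between $(1-o(1))m$ and $(1+3R)m$ while the bounds defining $\mathcal E_0$ hold. Also, $T\to\infty$ and $\log T=o(m)$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, all $1\le t\le T$ satisfy
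$$|\xi_t|\le e^{\gamma/2}\sqrt{2(1+3R)m\log T},\qquad(1-o(1))m\le s_t\le(1+3R+o(1))m.\tag{9}$$

#### Part (a)

Having found $b_0,\dots,b_t$, choose the cut nearest to $b_t+f(b_t,s_t)$. By balance and (9), every cut other than $b_{t+1}$ is at distance at least
$$(1-o(1))\epsilon m\ge(2-o(1))e^{2R+\gamma}\sqrt{2m\log T}>2|\xi_{t+1}|$$
from $b_{t+1}$. The chosen cut is therefore $b_{t+1}$, and induction proves (a).

#### Part (b)

We use the live-edge representation of Kempe, Kleinberg and Tardos. Declare each edge of $G$ open with probability $q$. Give each vertex an independent external infection time, equal to $t\ge1$ with probability $\rho_t=p_e(1-p_e)^{t-1}$. The infection time of $v$ is the minimum, over vertices $u$, of the external time of $u$ plus the open distance from $u$ to $v$.

Let $I$ be the set of vertices with no open edge. The open graph is $G(n,R/n)$, so Chebyshev's inequality gives $|I|=(e^{-R}+o(1))n$ with probability $1-o(1)$. Condition on $G$, on open edges for which this holds, and on all external times outside $I$.

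The infection times in $I$ are then independent with law $\rho$, and they affect no other vertex. Uniformly for $t\le T$, we have $\rho_t=(1+o(1))p_e$. Write $m'=e^{-R}m$.

**Step 1: Two cascades with a common refinement.** Choose independent uniform integers $t_1\in[1,T/10]$ and $t_2\in[9T/10,T]$. Define
$$\kappa=e^{-\gamma/2}\sqrt{\frac{8\log T}{m'}},\qquad h_t=\kappa\,\mathbf 1[t_1\le t<t_2]+\max\Big(0,\ \frac14-\Big|\frac tT-\frac12\Big|\Big).$$
Then $\kappa=o(1)$, $h_0=0$, and $h_t=0$ for $t\ge T$.

Independently for each $v\in I$, draw a pair of infection times $(\tau_v^-,\tau_v^+)$ with law
$$\Pr[(t,t+1)]=p_eh_t,\qquad\Pr[(t,t)]=\rho_t-p_e(h_t+h_{t-1})/2.$$
These numbers are nonnegative and sum to one. The marginals are
$$\Pr[\tau_v^\pm=t]=\rho_t(1+\alpha_t),\qquad\alpha_t=\mp\frac{p_e(h_t-h_{t-1})}{2\rho_t}.$$

Together with the fixed times outside $I$, these define two infection sequences $S^-$ and $S^+$. Put $F_t=S_t^-\cap S_t^+$ and $M_t=S_t^-\cap S_{t+1}^+$, with $M_0=M_T=\emptyset$. Then
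$$S_t^-=F_t\cup M_t,\qquad S_t^+=M_{t-1}\cup F_t.$$
The sequence $(F_1,M_1,F_2,M_2,\dots,F_T)$, with empty sets deleted, therefore oversamples both cascades. It has at most two pieces per timestep.

**Step 2: Both cascades are typical.** We show that, for either sign, the law of $(G,S^\pm)$ is within total variation $o(1)$ of the true law.

Let $N_t$ count the vertices of $I$ infected at time $t$, and put
$$Y_t=(1+\alpha_t)^{N_t}e^{-|I|\rho_t\alpha_t}.$$
Since $\sum_t\rho_t\alpha_t=0$, the likelihood ratio given $t_1,t_2$ is $\prod_tY_t$. After averaging over $t_1$ and $t_2$, it becomes
$$\Lambda=\Big(\operatorname*{avg}_{t_1}Y_{t_1}\Big)\Big(\operatorname*{avg}_{t_2}Y_{t_2}\Big)\prod_{T/5\le t\le4T/5}Y_t.$$
The total variation distance is $\mathbb E(1-\Lambda)_+$, computed under the true law.

The laws $\mathrm{Binomial}(k,x)$ and $\mathrm{Poisson}(kx)$ are within total variation $x$ (Barbour and Hall, 1984). Apply this to $N_1+\dots+N_T$, and split that total multinomially. At a cost of $Tp_e=o(1)$, we may take the $N_t$ to be independent Poisson variables with means $|I|\rho_t$. Then
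$$\mathbb EY_t=1,\qquad\mathbb EY_t^2=\exp(|I|\rho_t\alpha_t^2).$$

In the last factor of $\Lambda$ we have $\alpha_t=O(1/T)$. That factor has mean one and variance $e^{O(m/T)}-1=o(1)$.

In each of the two averages, $|\alpha_t|=(1+o(1))\kappa/2$. Under the law reweighted by $Y_t$, the variable $N_t$ is Poisson with mean $|I|\rho_t(1+\alpha_t)$. Under that law, $\log Y_t$ has variance $O(\log T)$ and mean
$$(1+o(1))\,m'\kappa^2/8=(e^{-\gamma}+o(1))\log T.$$
Fix $\zeta\in(e^{-\gamma},1)$. Chebyshev's inequality gives $\mathbb E[Y_t\mathbf 1(Y_t>T^\zeta)]=o(1)$.

The truncated variables $Y_t\mathbf 1(Y_t\le T^\zeta)$ thus have mean $1-o(1)$ and variance at most $T^\zeta$. Each average contains $\Theta(T)$ independent terms, so it is at least $1-o(1)$ with probability $1-o(1)$. Hence $\mathbb E(1-\Lambda)_+=o(1)$.

**Step 3: The refinement is balanced.** By Step 2, both cascades satisfy (9) with probability $1-o(1)$.

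The set $M_t$ is empty when $h_t=0$. Otherwise $h_t\ge\kappa$. Since $m'\kappa/\log T\to\infty$, Chernoff's bound gives $|M_t|=(1+o(1))m'h_t$ for all such $t$, with probability $1-o(1)$.

It follows that $|F_t|\ge m/2$ for all $t$. In either cascade, each nonempty $M_t$ holds a fraction at least
$$(1-o(1))\frac{m'\kappa}{(1+3R)m}\ge(1-o(1))\,e^{-7R/2-\gamma/2}\,\epsilon^*\ge\epsilon$$
of its timestep. Since $\epsilon=o(1)$, the sets $F_t$ are also large enough. The refinement is therefore $\epsilon$-balanced for both cascades, with probability $1-o(1)$.

On the same event, their clocks $C^-$ and $C^+$ satisfy
$$D(C^-,C^+)\ge\sum_t|F_t||M_t|=\Omega(Tm^2).\tag{10}$$

**Step 4: The oversampling model.** Given the true pair $(G,S)$, choose a uniform sign $\pm$. Draw $(S^-,S^+)$ from the coupling conditioned on $(G,S^\pm)=(G,S)$, and output the common refinement. If the conditioning is undefined or the refinement is not $\epsilon$-balanced, output $S$ itself. This model is always $\epsilon$-balanced and uses at most two pieces per timestep.

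By Steps 2 and 3, the resulting experiment is within total variation $o(1)$ of the following one. First draw the coupling, and show the estimator $G$ and the common refinement. Then choose the true clock uniformly from $\{C^-,C^+\}$.

By (10) and the triangle inequality for $D$, any output is at distance $\Omega(Tm^2)$ from at least one of these two clocks. Every estimator therefore has $\bar d\ge c$ with probability at least $1/2-o(1)$. ∎
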